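# AUDITING BEHAVIORAL ENVELOPES: CHANNEL CAPACITY AND BLACK-BOX FAILURE PREDICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A behavioral envelope certifies a student through the largest risk of any policy that obeys it. When failures are judged by a black box, evaluating this certificate by backward induction requires a verdict on every trajectory. We ask how many verdicts are necessary and determine the exact exponent. At horizon $H$, the answer is $\exp(CH+o(H))$, where $C$ is the Shannon capacity of the channel whose rows are the permitted action distributions. The upper bound holds for every failure predicate, covers all history-dependent policies, and attains additive error $\exp(-H^{1/5})$ with nonadaptive queries. The lower bound already holds for adaptive queries at constant error. In particular, a logit box of width $\gamma$ has exponent at most $\gamma^2/2$ for any fixed number of actions and any offset. For a finite-state gate, the exponent is a feedback capacity. The estimator treats its own cheaper estimates as training data for an online forecaster, and a percolation argument shows that the forecaster's mistakes cannot accumulate over the horizon.

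## 1 INTRODUCTION

A restriction on each decision of a student can be easy to enforce while its consequences for safety remain hard to evaluate. Anonymous (2026) constructs distilled students whose action distributions stay in known sets, such as logit boxes, and certifies them by the worst risk over those sets. That work assumes an explicit failure predicate. A predicate may instead be a test harness, a reward model, or a reviewer who reads complete transcripts. The question is how many transcripts must be judged before the certificate is known.

Two standard methods leave this open. Backward induction judges all $d^H$ trajectories over $d$ actions, however narrow the envelope is. Importance sampling evaluates one policy at a cost governed by its Kullback–Leibler (KL) divergence from the sampler (Chatterjee & Diaconis, 2018). An envelope, however, contains doubly exponentially many extreme policies, and maximizing over them can overfit the sample. General planning algorithms avoid overfitting, but their worst-case bounds retain the full branching factor (Kearns et al., 2002; Jonsson et al., 2020).

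The paper has three contributions. First, we identify the query exponent as the capacity of the envelope. Optimizing over all history-dependent policies adds only a subexponential factor to the cost of importance sampling from the best common sampler. Second, we give an estimator that attains this exponent without any assumption on the predicate. Third, we extend the law to gated architectures, where the exponent solves a finite average-reward equation.

## 2 WHAT AN AUDIT MUST COMPUTE

Let $\mathcal A$ be a set of $d\ge2$ actions. Each history $h\in\mathcal A^{<H}$ has a known *envelope* $P_h$, a nonempty compact convex set of distributions on $\mathcal A$. A policy $q$ is *admissible* if $q(\cdot\mid h)\in P_h$ for all $h$. For a failure predicate $y:\mathcal A^H\to[0,1]$, the certificate is

$$\mathcal R=\max_{q\text{ admissible}}\mathbb E_q\,y=V(\varnothing),\qquad V(h)=\max_{q\in P_h}\sum_a q(a)V(ha),\tag{1}$$

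with $V=y$ on complete trajectories. The recursion is rectangular robust dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005). An *audit* chooses complete trajectories $x$, queries $y(x)$, and estimates $\mathcal R$. We count only these queries. Logarithms are natural.

The envelopes have *rate at most* $C\ge0$ if there are distributions $\rho_h$ and numbers $\psi(h)\in[0,\Delta]$ such that

$$D_{\rm KL}(q\|\rho_h)+\sum_a q(a)\psi(ha)-\psi(h)\le C\qquad\text{for all }h\text{ and }q\in P_h.\tag{2}$$

With $\psi=0$, this says that each envelope lies in a KL ball of radius $C$. The potential $\psi$ lets wide and narrow envelopes average out along a trajectory. The rate is *attained* if every $\rho_h$ is a finite convex combination of members of $P_h$ for which (2) is an equality.

## 3 BLACK-BOX PREDICATES AND ENVELOPE CAPACITY

Throughout, $d$ and $\Delta$ are fixed, and implicit constants may depend on them. Put $\varepsilon_H=\exp(-H^{1/5})$.

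**Theorem 1 (Exact audit exponent).** *Suppose that (2) holds.*

*(a) There is a randomized nonadaptive audit with at most*

$$\exp\!\Big(CH+O\big(H/(\log H)^{1/10}\big)\Big)\tag{3}$$

*queries whose output satisfies $\widehat{\mathcal R}\le\mathcal R\le\widehat{\mathcal R}+\varepsilon_H$ with probability at least $1-e^{-H}$, for every $y$.*

*(b) If the rate is attained, every audit that estimates $\mathcal R$ within $1/3$ with probability at least $2/3$ for all Boolean $y$ needs $\exp(CH-O(\sqrt H))$ queries in the worst case. This includes adaptive audits.*

**Key argument.** Divide the horizon into blocks of $n$ steps. Each subtree has estimators at effort levels $k=1,2,\ldots$, where one extra level multiplies the query allowance by about $d^n$. At level $k$, a node can afford all lower-level estimates of its $d^n$ children. It can afford level-$k$ estimates for only about $e^{Cn}$ sampled children. Using the lower-level estimates alone would lose one level in every block, which is as costly as enumeration. We need to lose a level in only a vanishing fraction of blocks.

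The node uses the lower levels to forecast a policy that collects the improvement from level $k-1$ to level $k$. A forecaster trained on its own mistakes falls behind the optimal policy at only $\mathrm{poly}(n)$ levels. The node cannot recognize these mistakes, so it tries every possible sequence of them. The resulting list of policies is short enough for simultaneous importance sampling. At a mistaken level, the sample still finds one child with a typical improvement, and this recovers a small fraction $\eta$ of the gain.

A hard predicate could align the mistaken levels of successive blocks. These levels, however, depend on the node and not on the effort with which it is called. The error is therefore bounded by the probability that a walk crosses a sparse field of sites, each closed independently with probability $\eta$. A long crossing is very unlikely, even for tiny $\eta$.

For (b), draw a random policy whose mean is $\rho$ and mark its typical trajectories as failures. The certificate is large, although each fixed query finds a failure with probability only about $e^{-CH}$. Complete proofs are in Appendices A and B. □

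**Corollary 2 (Capacity law).** *If every history has the same envelope $P$, the minimum number $N_H$ of queries for error $\varepsilon\in[\varepsilon_H,1/3]$ and confidence $2/3$ satisfies*

$$\lim_{H\to\infty}\frac{\log N_H}{H}=\min_\rho\max_{q\in P}D_{\rm KL}(q\|\rho).\tag{4}$$

The right side is the capacity of the channel with rows $q\in P$ (Gallager, 1968). The corollary is the one-state case of Proposition 3 below. For the binary interval $[1-w,w]$, the exponent is $\log2+w\log w+(1-w)\log(1-w)$.

**Logit boxes.** If $\|s\|_\infty\le\gamma$, then $D_{\rm KL}(\mathrm{softmax}(\alpha+s)\|\mathrm{softmax}(\alpha))\le\gamma^2/2$ (Anonymous, 2026, Proposition 3). Theorem 1(a) therefore applies with $C=\gamma^2/2$. The offset $\alpha$ may depend arbitrarily on the history. A large move from the base toward a teacher does not increase this bound.

## 4 AUDITING GATED AND PARTIALLY DISTILLED STUDENTS

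A finite-state gate updates its state from $s$ to $s\cdot a$ after action $a$ and imposes an envelope $P_s$. Call it *communicating* if every state can be reached from every other with positive probability under some admissible policy. For a finitely supported prior $\pi$ on $P_s$, write $\bar q_\pi=\mathbb E_\pi q$ and $I(\pi)=\mathbb E_\pi D_{\rm KL}(q\|\bar q_\pi)$.

**Proposition 3 (Finite-state gates).** *For a communicating gate, there are $C\ge0$ and $\psi$ with*

$$C+\psi(s)=\max_{\pi\text{ on }P_s}\Big\{I(\pi)+\sum_a\bar q_\pi(a)\psi(s\cdot a)\Big\}\qquad\text{for every }s.\tag{5}$$

*The rate $C$ is attained, so it is the exact audit exponent.*

Equation (5) is the familiar dynamic program for feedback capacity when the outputs determine the channel state (Chen & Berger, 2005). Appendix C proves the proposition directly.

**A three-state example.** The gate of Anonymous (2026) counts trailing executions up to two. It fixes the base in the first two states and permits a logit box in the third. Let the base execute with probability $e_0$, so that reaching the third state from the first takes $t_0=e_0^{-1}+e_0^{-2}$ steps on average. Eliminating $\psi$ from (5) gives

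$$C=\max_\pi\frac{I(\pi)}{1+t_0\big(1-\bar q_\pi(\texttt{EXECUTE})\big)}.$$

Take $e_0=0.65$, width $0.1$, and a box centered at execution probability $0.02$. The numerator is at most $0.005$ and the denominator exceeds $4.8$. Thus $C<0.0011$, whereas enumeration over the four actions has exponent $\log4\approx1.39$.

**Producing a worst-case policy.** At each visited history, audit its $d$ children and choose the member of $P_h$ that maximizes the estimated value. Shorter subtrees can be padded as in Appendix A.1. The resulting policy is admissible and loses at most $\varepsilon_H+de^{-H}$ in expected value per step. A nearly worst-case rollout therefore also has cost (3).

**Copying a teacher on part of the tree.** Suppose a student copies a known teacher $p$ on an arbitrary set of histories and keeps its base $b$ elsewhere. Its largest possible risk is (1), with $P_h$ the segment from $b_h$ to $p_h$. Its smallest possible risk is obtained from $1-y$. Take $\rho_h=(b_h+p_h)/2$ and split off the common part of $b_h$ and $p_h$. Joint convexity of KL then gives (2) with $C=(\log2)\max_h\mathrm{TV}(b_h,p_h)$, where TV is total variation distance.

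**Why the queries must be random.** Let a common envelope have maximum entropy $h_*$. A deterministic audit queries some set $S$ when all answers are zero, and cannot distinguish $y=0$ from $y=\mathbf 1_{S^c}$. For error $1/3$, the set $S$ must carry mass at least $1/3$ under the maximum-entropy policy. Equipartition gives $|S|\ge\exp(h_*H-O(\sqrt H))$, as in the routing-entropy law of Anonymous (2026). For a binary KL ball of radius $0.01$ around probability $0.8$, we have $h_*>0.5$ and $C\le0.01$.

## 5 RELATED WORK

The certificate and the gated architectures come from Anonymous (2026). That paper counts the constraints needed to lower the certificate for a known predicate. We fix the constraints and count the queries needed to evaluate it for an unknown predicate. Equation (1) is also a nested coherent risk measure (Ruszczyński, 2010) and a planning problem with known transitions. In the planning interpretation, (4) is the one-step empowerment of Klyubin et al. (2005).

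With $K$ actions and $B$ successors per action, sparse sampling costs $O(H^5(BK)^H/\varepsilon^2)$ up to logarithms (Kearns et al., 2002; Jonsson et al., 2020). Optimistic planning, TrailBlazer, and the effective horizon improve on full branching for favorable reward functions (Buşoniu & Munos, 2012; Grill et al., 2016; Laidlaw et al., 2023). Trajectory trees assume a policy class of bounded complexity (Kearns et al., 1999). Multilevel estimators for nested expectations achieve optimal or nearly optimal dependence on accuracy at fixed depth, with cost exponential in the depth (Syed & Wang, 2023). Most of these methods allow unknown transitions, which we do not. For known envelopes and arbitrary predicates, we know of no earlier general bound with exponent below $\log d$. Efficient tampering attacks guarantee a universal amount of bias, without approximating the optimum for a given function (Mahloujifar et al., 2018; Etesami et al., 2020).

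Several ingredients are classical. Likelihood-ratio truncation and the lower-bound construction follow arguments from channel resolvability and importance sampling (Han & Verdú, 1993; Chatterjee & Diaconis, 2018). Sampling only the differences between accuracy levels is the principle of multilevel Monte Carlo (Giles, 2008). Our forecaster is optimistic follow-the-regularized-leader (Rakhlin & Sridharan, 2013), and enumerating a learner's possible mistake times follows Ben-David et al. (2009). The new steps are learning across effort levels within one recursive call and the crossing argument that controls its errors through the tree.

## 6 DISCUSSION

The cost of a black-box audit is set by the information that a student could transmit through its permitted behavior. The entropy of its trajectories can be much larger. Narrow residuals and rarely visited gates therefore reduce the audit exponent as well as tightening the certificate.

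**Using the result.** First compute the rate from the envelopes, by (4) or (5). Next draw the query set, which can be fixed before any verdict is seen. Finally report $\widehat{\mathcal R}+\varepsilon_H$. With probability at least $1-e^{-H}$, it bounds the risk of every admissible student simultaneously.

The theorem is asymptotic. Its lower-order term is too large for the estimator to be practical at short horizons, and we do not determine the optimal size of that term. We make no running-time claim. The action set is fixed, the envelopes are known, and errors of order $e^{-cH}$ are outside the result. Optimizing a budgeted placement of constraints is a further min–max problem that we do not address.

## A PROOF OF THE UPPER BOUND

### A.1 BLOCKS AND PARAMETERS

We may assume that $H$ is large and $C\le\log d$, since enumeration handles the other cases. Set

$$n=\lceil(\log H)^{5/16}\rceil,\quad\theta=n^{-1/3},\quad J=\lceil H/n\rceil,\quad K=\lceil4\theta J\rceil,\quad\mathcal X=\mathcal A^n,\quad D=d^n.$$

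Pad the horizon to $nJ$ with steps that $y$ ignores. At these steps, let $P_h=\{\rho_h\}$ be the uniform distribution and leave $\psi$ unchanged. This preserves $\mathcal R$ and (2).

A *node* is a history whose length is a multiple of $n$. For a nonterminal node $h$, let $Q_h$ be the set of laws on $\mathcal X$ induced by admissible policies over the next $n$ steps. This set is compact. It is also convex, because each conditional of a mixture is a convex combination of the component conditionals. Fix $q_h^*\in Q_h$ with

$$V(h)=\max_{q\in Q_h}\sum_xq(x)V(hx)=\sum_xq_h^*(x)V(hx).$$

The law $q_h^*$ is used only in the analysis.

Let $\sigma_h$ be the law of the next $n$ actions under the conditionals $\rho'=(1-1/n)\rho+1/(nd)$. Let $\mathcal T=\{1,\frac12,\frac14,\ldots,\tau_0\}$, where $\tau_0$ is the largest power of two not exceeding $\varepsilon_H/(2J)$. Finally put

$$\varsigma^2=2\log^2(nd)+2+2\Delta^2,\qquad W=\exp\big(Cn+2+\Delta+\varsigma\sqrt{8n/\theta}\big),\qquad\eta=\frac{\theta}{8D},$$

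$$\nu=\lceil32\theta^{-2}\log D\rceil,\qquad\Lambda=(K|\mathcal T|+1)^\nu|\mathcal T|,\qquad m=\lceil200W\theta^{-2}\log(200\Lambda)\rceil,$$

and let $r$ be the least odd integer at least $4\log(100D)$. Since $\log\Lambda=O(\nu\log H)$ and $\log\log H=O(\log n)$,

$$\log(2rm)=Cn+O(n^{2/3}\log n).\tag{6}$$

Products, positive parts, and minima $\wedge$ of vectors are taken coordinatewise.

### A.2 LIKELIHOOD RATIOS AND A FORECASTER

**Lemma 4.** *Every $q\in Q_h$ satisfies $q\{x:q(x)>W\sigma_h(x)\}\le\theta/8$.*

*Proof.* Generate the block with an admissible policy inducing $q$. Let $\iota_t=\log\big(q(a_t\mid h_t)/\rho'_{h_t}(a_t)\big)$, so that $\iota_t\le\log(nd)$. Its negative part has conditional second moment at most one, because $z\log^2z\le1$ on $[0,1]$. Hence $\xi_t=\iota_t+\psi(h_{t+1})-\psi(h_t)$ has conditional second moment at most $\varsigma^2$. By (2) and $\rho'\ge(1-1/n)\rho$, its conditional mean is at most $C+2/n$. Chebyshev's inequality for the centered martingale gives

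$$\Pr\Big(\sum_t\xi_t>Cn+2+\varsigma\sqrt{8n/\theta}\Big)\le\theta/8.$$

Finally, $\log(q(x)/\sigma_h(x))=\sum_t\iota_t\le\sum_t\xi_t+\Delta$. □

The *forecaster* at $h$ receives past examples $(u_i,g_i)\in\mathbb R^{\mathcal X}\times[0,1]^{\mathcal X}$ for $i<j$ and a current hint $u_j$. It returns the maximizer $q_j$ over $Q_h$ of

$$F_j(q)=\frac\theta2\Big\langle q,\;u_j+\sum_{i<j}(u_i+g_i)\Big\rangle+\mathrm{Ent}(q),$$

where $\mathrm{Ent}$ is Shannon entropy. The hints need not be bounded.

**Lemma 5.** *If some $q^*\in Q_h$ satisfies $\langle q^*-q_i,u_i+g_i\rangle>\theta/8$ for all $i\le j$, then $j<\nu$.*

*Proof.* Put $\beta=\theta/2$, $\Psi_i=\max_q\{F_i(q)+\beta\langle q,g_i\rangle\}$, and $\Psi_0=\max_q\mathrm{Ent}(q)\le\log D$. Entropy is 1-strongly concave in $\ell_1$, so $F_i(q)\le F_i(q_i)-\frac12\|q-q_i\|_1^2$. Also $\langle q-q_i,g_i\rangle\le\frac12\|q-q_i\|_1$. Therefore

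$$\Psi_i\le F_i(q_i)+\beta\langle q_i,g_i\rangle+\beta^2/8\le\Psi_{i-1}+\beta\langle q_i,u_i+g_i\rangle+\beta^2/8.$$

Since $\Psi_j\ge\beta\sum_{i\le j}\langle q^*,u_i+g_i\rangle$, summation yields $j\theta/8<2\theta^{-1}\log D+j\theta/16$. □

### A.3 THE ESTIMATOR AND ITS COST

For every node $h$ and level $0\le k\le K$, we define a random estimate $U(h,k)\in[0,1]$. Every call uses fresh randomness. Set $U(h,0)=0$. At a terminal node, set $U(h,k)=y(h)$ for $k\ge1$. Otherwise $U(h,k)$ is the median of $r$ independent trials, clipped to $[0,1]$. One trial proceeds as follows.

1. For all $1\le i<k$ and $x\in\mathcal X$, call $U(hx,i)$ and store the result as $Z_i(x)$. Put $Z_0=0$.

2. Draw $x_1,\ldots,x_m$ independently from $\sigma_h$. For each distinct sampled $x$, call $U(hx,k)$ and store the result as $Z_k(x)$. Write $I_i=(Z_i-Z_{i-1})_+$ for $1\le i\le k$.

3. Choose, in every possible way, at most $\nu$ levels $1\le i<k$, a threshold $\tau^{(i)}\in\mathcal T$ for each, and a current threshold $\tau\in\mathcal T$. Give the forecaster the examples $\big(Z_{i-1}/\tau^{(i)},\,(I_i\wedge\tau^{(i)})/\tau^{(i)}\big)$ and the hint $Z_{k-1}/\tau$. Add $(q,\tau)$ to a list, where $q$ is its output. The list has at most $\Lambda$ entries.

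4. Give each entry the score
$$\mathrm{sc}(q,\tau)=\langle q,Z_{k-1}\rangle+\frac1m\sum_{l=1}^m\Big(\frac{q(x_l)}{\sigma_h(x_l)}\wedge W\Big)\big(I_k(x_l)\wedge\tau\big)-\frac{\theta\tau}8.$$

5. Return the larger of the best score and the *direct backup*
$$\max_{q\in Q_h}\big\langle q,\;Z_{k-1}+I_k\mathbf 1_{\{x_1,\ldots,x_m\}}\big\rangle.$$

The calls in steps 1 and 2 do not depend on any verdict, so the audit is nonadaptive. Let $N(j,k)$ be its largest query count with $j$ blocks remaining. Then $N(0,k)\le1$ and

$$N(j,k)\le r\Big(mN(j-1,k)+D\sum_{i<k}N(j-1,i)\Big).$$

Since $D\sum_{i<k}(2D)^i\le(2D)^k$, induction gives $N(j,k)\le(2rm)^j(2D)^k$. By (6),

$$\log N(J,K)\le CH+O(Hn^{-1/3}\log n)\le CH+O\big(H/(\log H)^{1/10}\big).\tag{7}$$

### A.4 THE GUARANTEE FOR ONE BLOCK

Fix a nonterminal node $h$ and write $q^*=q_h^*$. For the analysis, draw $Z_i(x)$ independently with the law of $U(hx,i)$ for *all* $x\in\mathcal X$ and $1\le i\le K$. A trial at level $k$ can be realized by revealing $Z_1,\ldots,Z_{k-1}$ and the sampled coordinates of $Z_k$. The sample is independent of this array.

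Let $\tau_k$ be the smallest $\tau\in\mathcal T$ with $q^*(I_k>\tau)\le\theta$. It exists because $I_k\le1$. Define *mistakes* in increasing order of $k$. Let $p_k$ be the forecaster's output in step 3 when the chosen levels are the earlier mistakes $i$, with thresholds $\tau_i$, and the current threshold is $\tau_k$. Level $k$ is a mistake if

$$\langle q^*-p_k,\;Z_{k-1}+I_k\wedge\tau_k\rangle>\theta\tau_k/8.$$

Lemma 5 shows that every realization has fewer than $\nu$ mistakes. In particular, $(p_k,\tau_k)$ is always on the list at level $k$. Moreover, the deterministic set

$$E_h=\{1\le k\le K:\Pr(k\text{ is a mistake})>1/10\}$$

has at most $10\nu$ elements. Put $\chi(h,k)=\eta$ for $k\in E_h$ and $\chi(h,k)=1$ otherwise.

Let $\mathcal K_h=\{\kappa\in[0,1]^{\mathcal X}:\langle q_h^*,\kappa\rangle\ge1-\theta\}$. Define $G(h,0)=1$ at every node, and $G(h,k)=0$ at terminal nodes for $k\ge1$. In the remaining cases, with $\chi=\chi(h,k)$, define

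$$G(h,k)=\tau_0+\max_{\kappa\in\mathcal K_h}\sum_xq_h^*(x)\Big[\chi\kappa(x)\,G(hx,k)+\big(1-\chi\kappa(x)\big)G(hx,k-1)\Big].\tag{8}$$

**Lemma 6.** *For each node $h$ and level $k$, with probability at least $1-1/(100D)$,*

$$V(h)-G(h,k)\le U(h,k)\le V(h).\tag{9}$$

*Proof.* We use induction on the number of remaining blocks. Terminal nodes and level zero are immediate. For a single trial at $(h,k)$, consider four events.

*(i) The children are accurate.* All coordinates of $Z_{k-1}$ and $Z_k$ satisfy their versions of (9). By induction, this fails with probability at most $2/100$.

*(ii) All scores are accurate.* Condition on the array, which fixes the list. For an entry $(q,\tau)$, the summands in step 4 lie in $[0,W\tau]$ and have variance at most $W\tau^2$. By Lemma 4, their mean lies between $\langle q,I_k\wedge\tau\rangle-\theta\tau/8$ and $\langle q,I_k\wedge\tau\rangle$. Bernstein's inequality bounds the probability that their average deviates by more than $\theta\tau/8$ by $2\exp(-m\theta^2/(200W))$. Thus, except with probability $1/100$, every entry satisfies

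$$\langle q,Z_{k-1}+I_k\wedge\tau\rangle-\tfrac38\theta\tau\le\mathrm{sc}(q,\tau)\le\langle q,Z_{k-1}+I_k\wedge\tau\rangle.\tag{10}$$

*(iii) One useful child is sampled.* This event is required only when $\tau_k>\tau_0$. In that case $q^*(I_k>\tau_k/2)>\theta$. By Lemma 4, the set

$$\{x:\ I_k(x)>\tau_k/2,\quad\theta/(4D)\le q^*(x)\le W\sigma_h(x)\}$$

has $q^*$-mass at least $\theta-\theta/4-\theta/8\ge\theta/2$. Its $\sigma_h$-mass is therefore at least $\theta/(2W)$. The sample misses it with probability at most $e^{-m\theta/(2W)}\le1/100$.

*(iv) There is no unexpected mistake.* Either $k\in E_h$ or $k$ is not a mistake. This fails with probability at most $1/10$.

Assume all four events. By (i), $Z_{k-1}(x)+I_k(x)=\max\{Z_{k-1}(x),Z_k(x)\}\le V(hx)$. The direct backup is then at most $V(h)$, and so is every score, by (10).

For the lower bound, consider the trimmed improvement $\mu=\min_{\kappa\in\mathcal K_h}\langle q^*,\kappa I_k\rangle$. Taking $\kappa=\mathbf 1\{I_k\le\tau_k\}$ shows that $\mu\le\tau_k$. We claim that the trial returns at least

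$$\langle q^*,Z_{k-1}\rangle+\chi\mu-\tau_0.\tag{11}$$

If $\tau_k=\tau_0$, then $\mu\le\tau_0$ and the direct backup suffices. If $\tau_k>\tau_0$ and $k\in E_h$, event (iii) makes the direct backup at least $\langle q^*,Z_{k-1}\rangle+\eta\tau_k$, which again suffices.

In the remaining case, $\tau_k>\tau_0$ and $k$ is not a mistake. By (10),

$$\mathrm{sc}(p_k,\tau_k)\ge\langle q^*,Z_{k-1}\rangle+\langle q^*,I_k\wedge\tau_k\rangle-\theta\tau_k/2.$$

We have $q^*(I_k>\tau_k)\le\theta<q^*(I_k>\tau_k/2)$. Hence some $\kappa\in\mathcal K_h$ removes mass exactly $\theta$, vanishes on $\{I_k>\tau_k\}$, and equals one on $\{I_k\le\tau_k/2\}$. This choice gives $\mu\le\langle q^*,I_k\wedge\tau_k\rangle-\theta\tau_k/2$ and proves (11).

Now let $\kappa$ attain $\mu$. Since $I_k\ge Z_k-Z_{k-1}$, expression (11) is at least

$$\big\langle q^*,\;\chi\kappa Z_k+(1-\chi\kappa)Z_{k-1}\big\rangle-\tau_0\ \ge\ V(h)-G(h,k),$$

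by (i) and (8). One trial therefore lies in the interval (9) with probability at least $0.86$. By Hoeffding's inequality, the median leaves that interval with probability at most $e^{-2r(0.36)^2}\le1/(100D)$. Clipping preserves (9), because $V(h)\in[0,1]$. □

### A.5 SPARSE EXCEPTIONS CANNOT SUSTAIN A LONG CROSSING

Recursion (8) describes a walk that sometimes loses a level. The next lemma bounds the total loss. Its essential hypothesis is that the exceptional sites are independent of the closures.

Let $(\mathcal F_t)$ be a filtration. For $1\le t\le J$, let $E_t\subset\mathbb Z$ be $\mathcal F_{t-1}$-measurable with $|E_t|\le B$. Let $S_t\subset\mathbb Z$ be $\mathcal F_t$-measurable with $\Pr(z\in S_t\mid\mathcal F_{t-1})\le\theta$ for every $z$. Declare each pair $(t,z)$ *closed* with probability $\eta$ and *open* otherwise, independently of the other pairs and of $\mathcal F_J$.

Start at $X_0=0$. Put $X_t=X_{t-1}+1$ if $X_{t-1}\in S_t$, or if $X_{t-1}\in E_t$ and $(t,X_{t-1})$ is open. Otherwise put $X_t=X_{t-1}$.

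**Lemma 7.** *Let $L=\lfloor J^{1/4}\rfloor$ and suppose that $\theta J\ge2L+2$. Then*

$$\Pr(X_J\ge4\theta J)\le(BJ+1)e^{-\theta L/4}+Le^{-L}+\exp\Big(-\frac{\theta J\,\eta^{8B/\theta}}{L+2}\Big).\tag{12}$$

*Proof.* Call $(t,z)$ a *site* if $z\in E_t$. A *free path* advances at time $t$ exactly when its position belongs to $S_t$, where $S_t=\varnothing$ and $\mathcal F_t=\mathcal F_J$ for $t>J$. Attach to each site $(t,z)$ the free path that starts from $z+1$ at time $t$. Also consider the free path that starts from $0$ at time $0$. All these paths are $\mathcal F_J$-measurable.

*Free paths make little progress.* Let $g_s$ be a free path's displacement after $s$ steps, minus $2\theta s$. Since $(1+(e-1)\theta)e^{-2\theta}\le e^{-\theta/4}$, the process $e^{g_s+\theta s/4}$ is a supermartingale. Conditionally on the information at its starting time, the maximal inequality gives

$$\Pr\big(\sup_sg_s\ge u\big)\le e^{-u},\qquad\Pr(g_s\ge0\text{ for some }s\ge L)\le e^{-\theta L/4}.$$

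For a site, put $A_{t,z}=\max_{0\le s\le L}g_s\in[0,L]$. Then $\mathbb E[A_{t,z}\mid\mathcal F_t]\le1$. Outside an event of probability at most $(BJ+1)e^{-\theta L/4}$, every site's path has $\sup_sg_s=A_{t,z}$, and the path from the origin has $\sup_sg_s\le L$.

The sum $A_t=\sum_{z\in E_t}A_{t,z}$ lies in $[0,BL]$, is $\mathcal F_{t+L}$-measurable, and satisfies $\mathbb E[A_t\mid\mathcal F_t]\le B$. Within each residue class of $t$ modulo $L$, the variables $A_t-\mathbb E[A_t\mid\mathcal F_t]$ form a martingale difference sequence with at most $2J/L$ terms. By the Azuma–Hoeffding inequality, their sum exceeds $BJ/L$ with probability at most $e^{-J/L^3}\le e^{-L}$. Thus $\sum_tA_t\le2BJ$ outside an event of probability at most $Le^{-L}$. Condition on an outcome of $\mathcal F_J$ outside both bad events.

*A fast walk requires a covering.* Assign to each site the interval

$$\Gamma_{t,z}=\big[z-2\theta(t-1),\ \ z-2\theta(t-1)+1+A_{t,z}\big].$$

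Write $Y_t=X_t-2\theta t$ and suppose that $X_J\ge4\theta J$. Fix an integer $\ell\in(L,2\theta J]$, and let $s$ be the first time with $Y_s\ge\ell$. The free path from the origin does not gain this much. There is therefore a last time $t\le s$ at which the walk advances from a position $z\notin S_t$. The pair $(t,z)$ is an open site, and the walk follows its free path from time $t$ to time $s$. Consequently

$$z-2\theta(t-1)=Y_{t-1}<\ell\le Y_s\le z+1-2\theta t+A_{t,z}.$$

Every integer in $(L,2\theta J]$ thus belongs to the interval of an open site.

*A covering is unlikely.* An interval $\Gamma_{t,z}$ contains at most $A_{t,z}+2$ integers, so there are at most $4BJ$ incidences between integers and intervals. The range $(L,2\theta J]$ contains at least $3\theta J/2$ integers. At least $\theta J$ of them belong to no more than $8B/\theta$ intervals each. Keep at least $\theta J/(L+2)$ of these from a single residue class modulo $L+2$.

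Each interval has length at most $L+1$, so it contains at most one retained integer. For each retained integer, all sites whose intervals contain it are closed with probability at least $\eta^{8B/\theta}$. These events concern disjoint sets of sites and are independent. A fast walk requires all of them to fail, which gives the last term of (12). □

### A.6 COMPLETING THE PROOF

For each nonterminal $h$ and $1\le k\le K$, fix a maximizer $\kappa_{h,k}$ in (8). Starting from $h_0=\varnothing$, draw $x_t\sim q^*_{h_{t-1}}$ and an independent uniform $u_t\in[0,1]$, and put $h_t=h_{t-1}x_t$. Let $\mathcal F_t$ record these draws, and define

$$E_t=\{K-k:k\in E_{h_{t-1}}\},\qquad S_t=\{K-k:1\le k\le K,\ u_t>\kappa_{h_{t-1},k}(x_t)\}.$$

Lemma 7 applies with $B=10\nu$. Given the past and $x_t$, a walk at level $k=K-X_{t-1}\ge1$ keeps that level with probability $\chi(h_{t-1},k)\kappa_{h_{t-1},k}(x_t)$. Otherwise it moves to level $k-1$. These are the weights in (8), so unrolling that recursion gives

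$$G(\varnothing,K)\le J\tau_0+\Pr(X_J\ge K).$$

Here $8B/\theta=O(n^2)$ and $\log(1/\eta)=O(n)$. Hence $\eta^{8B/\theta}=e^{-O(n^3)}=H^{-o(1)}$, and the right side of (12) is at most $\exp(-H^{1/4-o(1)})$. For large $H$, this is at most $\varepsilon_H/2$. Since $J\tau_0\le\varepsilon_H/2$, we obtain $G(\varnothing,K)\le\varepsilon_H$.

By Lemma 6, $U(\varnothing,K)\in[\mathcal R-\varepsilon_H,\mathcal R]$ with probability at least $0.99$. Let $\widehat{\mathcal R}$ be the median of $O(H)$ independent copies, which lowers the failure probability to $e^{-H}$. Together with (7), this proves Theorem 1(a). □

## B PROOF OF THE LOWER BOUND

Independently at every history, draw $q_h\in P_h$ from a prior that has mean $\rho_h$ and is supported on equality cases of (2). For a trajectory $x$ with prefixes $h_t$ and actions $a_t$, put

$$\mathcal L(x)=\prod_t\frac{q_{h_t}(a_t)}{\rho_{h_t}(a_t)},$$

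with $\mathcal L(x)=0$ if a denominator vanishes. Define $y(x)=\mathbf 1\{\mathcal L(x)\ge\omega\}$, where $\omega=\exp(CH-\Delta-c\sqrt H)$ and $c$ is chosen below. Independence gives $\mathbb E\mathcal L(x)\le1$. Hence $\Pr(y(x)=1)\le1/\omega$ for every fixed $x$.

Now draw $x$ from the random policy $q$, revealing $q_h$ only when $h$ is reached. Let $\iota_t$ be the logarithm of the $t$-th factor of $\mathcal L(x)$. Given the past, $\iota_t+\psi(h_{t+1})-\psi(h_t)$ has mean exactly $C$. The action has conditional law $\rho_{h_t}$, so the positive part of $\iota_t$ has second moment at most $\sum_a\rho_{h_t}(a)\log^2\rho_{h_t}(a)\le d$. The negative part has second moment at most one, as in Lemma 4.

Chebyshev's inequality therefore supplies $c=c(d,\Delta)$ such that $\mathbb E[q(y=0)]\le1/100$. By Markov's inequality, the random predicate has $\mathcal R\ge3/4$ with probability at least $0.96$.

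Suppose that a correct audit makes at most $N$ queries. On $y=0$, its output is at most $1/3$ with probability at least $2/3$. Run it with the same internal randomness on the random predicate. The two runs agree unless one of the $N$ trajectories queried in the first run is marked, which has probability at most $N/\omega$. Its output on the random predicate therefore exceeds $1/3$ with probability at most $1/3+N/\omega$. Correctness requires this probability to be at least $0.96\cdot2/3$. Thus $N\ge0.3\,\omega$, proving Theorem 1(b). □

## C THE RATE OF A FINITE-STATE GATE

### C.1 EXISTENCE

Let $(\mathsf T\psi)(s)$ denote the right side of (5). We have $I(\pi)=\mathrm{Ent}(\bar q_\pi)-\mathbb E_\pi\mathrm{Ent}(q)$, and the pairs $(\bar q_\pi,\mathbb E_\pi\mathrm{Ent}(q))$ form the convex hull of a compact set. The maximum in (5) therefore exists. The map $\mathsf T$ is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm.

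For $\lambda\in[1/2,1)$, let $v_\lambda$ be the unique solution of $v=\mathsf T(\lambda v)$. Since $0\le I(\pi)\le\log d$, we have $0\le(1-\lambda)v_\lambda\le\log d$. Put $\psi_\lambda=v_\lambda-\min v_\lambda$ and $C_\lambda=(1-\lambda)\min v_\lambda$. Then $C_\lambda+\psi_\lambda=\mathsf T(\lambda\psi_\lambda)$. A point-mass prior at any $q\in P_s$ gives

$$\lambda\,q(a)\,\psi_\lambda(s\cdot a)\le\psi_\lambda(s)+\log d.$$

Start from a state where $\psi_\lambda=0$ and use communication. This inequality bounds $\psi_\lambda$ at every state, uniformly in $\lambda$. A subsequential limit as $\lambda\to1$ solves (5).

### C.2 ATTAINMENT

Fix a state $s$ and an optimal prior $\pi$ in (5). Write $\rho=\bar q_\pi$, $f(q)=\sum_aq(a)\psi(s\cdot a)$, and $v=C+\psi(s)$. For $q\in P_s$ and $0<t<1$, the prior $(1-t)\pi+t\delta_q$ has mean $\rho_t=(1-t)\rho+tq$. Since $\mathbb E_{q'\sim\pi}D_{\rm KL}(q'\|\rho_t)\ge I(\pi)$, its objective is at least

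$$(1-t)v+t\big(D_{\rm KL}(q\|\rho_t)+f(q)\big).$$

Optimality of $\pi$ gives $D_{\rm KL}(q\|\rho_t)+f(q)\le v$. Letting $t\to0$ and using lower semicontinuity proves (2). The $\pi$-average of $D_{\rm KL}(q\|\rho)+f(q)$ equals $v$, so equality holds throughout the support of $\pi$. The rate is attained, and $\Delta=\max_s\psi(s)$ does not depend on $H$. This proves Proposition 3.

With one state, $C=\max_\pi I(\pi)=\max_{q\in P}D_{\rm KL}(q\|\rho)$. Any other center $\tilde\rho$ satisfies $\max_{q\in P}D_{\rm KL}(q\|\tilde\rho)\ge\mathbb E_\pi D_{\rm KL}(q\|\tilde\rho)\ge C$. Hence $C$ is the right side of (4), and Corollary 2 follows from Theorem 1. □
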